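# Analysis of the Injected Noise in Self-Guided Deep Image Prior and Its Hidden Sparsity Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-guided deep image prior (DIP) fits a network and its input together, averaging the output over a few large random perturbations of the input. The distribution of the perturbations and the number $K$ of draws are usually treated as implementation details. We show that they determine the prior. For pointwise networks of unlimited width and large uniform perturbations, we compute the induced regularizer exactly. If the network does not invert contrast, this regularizer is convex up to an explicit quadratic term, and its leading part is the sum of absolute differences between all pairs of pixels. We then prove that, once the network is optimized, every stationary input recovers an $s$-sparse image of $q$ pixels from $O(s\log^2 s\log q)$ random Fourier samples, with error $O(1/K)$. If the average is replaced by the exact expectation, every data-consistent image is optimal instead. Finally, for convolutional networks with any fixed receptive field, Gaussian noise of the same variance needs on the order of $q/s$ times as many draws as uniform noise.

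## I. Introduction

Deep image prior [1] reconstructs an image by fitting an untrained network to its measurements. It is attractive in magnetic resonance imaging, where Fourier data are undersampled and training sets can be scarce. The central theoretical problem is to explain where the unmeasured frequencies come from.

Much of the existing theory fixes the network input and linearizes the network in its weights [2], [3]. For a given kernel and stopping time, the reconstruction is then linear in the data. This can work for smooth images. However, any linear reconstruction from $p$ complex measurements has relative squared error at least $1-2p/q$ on some $1$-sparse image of $q$ pixels, because its real rank is at most $2p$. Other guarantees assume that the image lies in the range of a small network [4], or impose restricted injectivity on the set of network outputs [5]. Recent reviews are given in [6], [7].

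Liang et al. [2] introduced self-guided DIP, which also optimizes the input. The input is perturbed by noise, and the mean output is asked to match both the data and the unperturbed input. They used uniform noise and estimated the mean from four draws. They reported that large noise works best, and that Gaussian and uniform noise perform about equally well. Their theorems concern the fixed-input method.

Classical results suggest that only the variance of the noise should matter. Small input noise acts as a Tikhonov penalty on the Jacobian [8], and input jitter in DIP has been examined in [9]. An $\ell_1$ penalty is known to arise from perturbing the *weights* of a factorized linear model [10]. Neither mechanism describes large input noise.

In this work, we ask: **which image prior is imposed by averaging over finitely many uniform perturbations, and is it the one imposed by Gaussian perturbations?** We find that the sampling error of the average acts as an $\ell_1$-type penalty, produced by the two jumps of the uniform density. To our knowledge, neither this penalty nor the resulting recovery guarantee has appeared before.

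Our starting point is the classical equivalence between uniform noise and dithered quantization [11]. The penalties we arrive at have been proposed by design in statistics, as the clustered lasso [12] and concave pairwise fusion [13]. The strategy of controlling all stationary points through first-order conditions follows Loh and Wainwright [14].

### A. Contributions

- We eliminate the network and its input from the self-guided loss for monotone pointwise networks. The remaining regularizer is a convex function minus an explicit quadratic.
- For these networks, we prove that all stationary inputs give accurate reconstructions of all sparse images. The number of Fourier samples is optimal up to logarithms.
- For arbitrary convolutional networks with a fixed receptive field, we prove a separation between uniform and Gaussian noise of equal variance.
- We show that changing the noise density at its edges produces an $\ell_r$-type penalty for any $r\in(1/2,2)$.

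### B. Organization

Section II sets up the problem and derives the regularizer. Section III presents the recovery results and compares noise distributions. Section IV discusses their scope, and Section V concludes. Proofs are in the appendices.

## II. Self-Guided DIP Based Image Reconstruction

### A. Measurement Model

We observe $y=Ax+n$, where $x\in\mathbb R^q$, the matrix $A\in\mathbb C^{p\times q}$ has unit-norm columns, and $n$ is an arbitrary error. Unmarked norms are Euclidean. For $v\in\mathbb R^q$, let $v^\circ$ be $v$ minus its average, and let $\operatorname{osc}(v)=\max_i v_i-\min_i v_i$. Let $\sigma_k(v)$ be the $\ell_1$ distance from $v$ to the vectors with at most $k$ nonzero entries.

We call $x$ *$s$-sparse* if all but at most $s\ge1$ pixels equal an unknown background value $c$. We assume that $\operatorname{osc}(x)\le R$ for a known $R>0$. Our condition on $A$ is that, for some $k\le q$ and $C_0\ge1$,

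$$\max\{\|v\|,\|h\|\}\le C_0\Big(\|Ah\|+\frac{\sigma_k(v)}{\sqrt k}\Big)\quad\text{whenever } h-v \text{ is a constant image.}\tag{1}$$

This is a robust null space property that allows for the unknown background. It holds with high probability, with an absolute constant $C_0$, if $A$ samples the zero frequency and $O(k\log^2k\log q)$ random frequencies (Appendix F).

### B. The Loss with Finitely Many Noise Draws

Let $f$ be a network, $z$ its input, and $\eta$ a noise vector with i.i.d. entries. Self-guided DIP returns $u=\mathbb E f(z+\eta)$. During training, this mean is replaced by an average $\bar f$ over $K$ fresh draws. The expected training loss is therefore

$$L_K(f,z)=\mathbb E\|A\bar f-y\|^2+\alpha\,\mathbb E\|\bar f-z\|^2,\qquad \alpha>0 .$$

With $\varepsilon=f(z+\eta)-u$ and $V=\mathbb E\|\varepsilon\|^2$, this becomes

$$L_K=\|Au-y\|^2+\alpha\|u-z\|^2+\frac{\mathbb E\|A\varepsilon\|^2+\alpha V}{K}.\tag{2}$$

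The objective as written in [2] consists of the first two terms. These cannot select an image: the network $f(v)=v-\mathbb E\eta$ makes both vanish at every $z$ with $Az=y$.

We first consider *pointwise* networks, $f(v)_i=g(v_i)$, which correspond to $1\times1$ convolutions. To model unlimited width, we allow every locally square-integrable $g$. The entries of $\varepsilon$ are then independent, so the last term of (2) is $\nu V$, where $\nu=(1+\alpha)/K$.

We call the network *monotone* if its mean response $t\mapsto\mathbb E g(t+\eta_1)$ is nondecreasing. Unless stated otherwise, $\eta_i\sim U(0,m)$, and we write $\lambda=\nu m$.

### C. The Regularizer Induced by Uniform Noise

Call a vector *sorted* if its entries are nonincreasing, and set $w_j=j(q-j)/q$ for $0\le j\le q$. The Gini seminorm is

$$G(v)=\frac1q\sum_{i<j}|v_i-v_j| .$$

For sorted $v$, it equals $\sum_{j=1}^{q-1}w_j(v_j-v_{j+1})$. Replacing $w_j$ by $\min(j,q-j)$ in this sum gives $\|v-\mu\mathbf 1\|_1$, where $\mu$ is a median of $v$. Hence

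$$G(v)\le\|v-\mu\mathbf 1\|_1\le 2G(v).\tag{3}$$

For sorted $u$ and $z$, define

$$H(u,z)=\alpha\|u-z\|^2+\lambda\sum_{j=1}^{q-1}w_j\frac{(u_j-u_{j+1})^2}{z_j-z_{j+1}},\qquad \Omega(u)=\min_{z\text{ sorted}}H(u,z).$$

Here $0/0=0$, and $a^2/0=\infty$ for $a\neq0$. We extend $\Omega$ to $\mathbb R^q$ by sorting its argument.

**Theorem 1.** *Consider pointwise networks and inputs with $\operatorname{osc}(z)\le m$.*

*(a) Label the pixels so that $z$ is sorted. The least variance among networks with a given mean output $u\in\mathbb R^q$ is*

$$V_{\min}(u,z)=m\sum_{j=1}^{q-1}w_j\frac{(u_j-u_{j+1})^2}{z_j-z_{j+1}}-\|u^\circ\|^2.\tag{4}$$

*If $u$ is sorted and this value is finite, it is attained by a monotone network.*

*(b) The function $\Omega$ is convex on $\mathbb R^q$, and*

$$\lambda G(u)-\frac{\lambda^2q}{12\alpha}\le\Omega(u)\le\lambda G(u).$$

*(c) If $\operatorname{osc}(u)\le m-\lambda/\alpha$, the minimum of $L_K$ over all inputs and monotone networks with mean output $u$ equals*

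$$\|Au-y\|^2+\Omega(u)-\nu\|u^\circ\|^2.\tag{5}$$

In particular, a network that reproduces its input on average must incur the variance

$$V_{\min}(z,z)=\frac1q\sum_{i<j}|z_i-z_j|\,\big(m-|z_i-z_j|\big).\tag{6}$$

The reason is that two intensities at distance $\Delta$ can be told apart only on a noise event of probability $\Delta/m$. To reproduce their difference, the network must respond with amplitude of order $m$ on that event. For $\Delta\ll m$, this costs variance of order $m\Delta$, which is linear in $\Delta$.

Convexity within one ordering of the pixels is immediate. Convexity across orderings comes from a discrete maximum principle. The proof is in Appendix A.

## III. Recovery Analysis

### A. Accuracy of All Stationary Inputs

Call a network and input *admissible* if the network is pointwise and monotone, $\operatorname{osc}(z)\le m$, and $\operatorname{osc}(u)\le R$. For fixed $z$, minimizing $L_K$ over admissible networks is a convex problem. Let $\Phi(z)$ be its value and $\hat x(z)$ its mean output, which exists and is unique (Appendix B).

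The remaining problem in $z$ need not be convex or smooth. We call $z$ *stationary* if

$$\Phi(z')\ge\Phi(z)-o(\|z'-z\|)\qquad\text{as }z'\to z\text{ with }\operatorname{osc}(z')\le m .$$

This includes all local minimizers and all points where the gradient exists and vanishes.

**Theorem 2.** *Suppose that (1) holds and that $R/m+\nu/\alpha\le3/8$. There are constants $c_1,C_1>0$, depending only on $C_0$, with the following property. If $x$ is $s$-sparse with $s\le c_1k$, then every stationary input $z$ satisfies*

$$\|\hat x(z)-x\|\le C_1\left[\lambda\sqrt s\,\Big(1+\frac{sq}{\alpha k^2}\Big)+\frac{\|n\|^2}{\lambda\sqrt s}\right],\qquad\lambda=\frac{(1+\alpha)m}{K}.\tag{7}$$

Consider noise-free data, and fix $\alpha>0$ and $m>8R/3$. Then $O(s\log^2s\log q)$ random Fourier samples suffice for the error to be $O(1/K)$, uniformly over images and stationary inputs. Thus recovery becomes exact as $K\to\infty$, although the objective at $K=\infty$ cannot distinguish between data-consistent images.

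At a fixed acceleration $q/p$, we may take $k$ of order $q/\log^3q$. If $s=O(q/\log^6q)$, the choices $\alpha=1$, $m=4R$ and $K\ge16$ give error $O(R\sqrt s/K)$. The number of draws needed for a given accuracy relative to $R\sqrt s$ is then independent of the image size. With noisy data, the bound is $O(\|n\|)$ when $\lambda\sqrt s$ is of order $\|n\|$ and $\alpha\ge sq/k^2$.

No special initialization is required.

**Corollary 1.** *Under the assumptions of Theorem 2, take any $z^0$ with $\operatorname{osc}(z^0)\le m$ and any step size $\delta>0$. The implicit gradient iteration*

$$z^{\ell+1}\in\operatorname*{arg\,min}_{\operatorname{osc}(z)\le m}\ \Phi(z)+\frac{\|z-z^\ell\|^2}{2\delta}$$

*is well defined, and $\limsup_{\ell}\|\hat x(z^\ell)-x\|$ is at most the right side of (7).*

The theorem and corollary are proved in Appendices B and C.

### B. Extension to Convolutional Networks and Comparison with Gaussian Noise

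Now let the pixels form a periodic grid, and let $\mathcal N$ be a window of $d$ offsets that includes $0$. We allow all networks of the form $f(v)_i=g(v_{i+\mathcal N})$ whose outputs have finite variance. This covers stride-one convolutional networks of any width and depth with receptive field in $\mathcal N$. We impose neither monotonicity nor a constraint on the output.

**Theorem 3.** *Suppose that (1) holds, $n=0$, and $x$ is $s$-sparse with $s<k$. Let $\alpha=1$ and $m=2dR$, and restrict inputs to $\operatorname{osc}(z)\le R$.*

*(a) With $U(0,m)$ noise, some pair $(f,z)$ has loss at most $4dsR^2/K$. Every such pair satisfies*

$$\frac{\|u-x\|}{R\sqrt s}\le C_0\Big(10\sqrt{\frac dK}+36\,\frac{d\sqrt{sq}}{k}\Big).$$

*(b) Suppose instead that the noise is Gaussian with the same variance $m^2/12$. Assume that $\|A(x-c\mathbf 1)\|^2\le2sR^2$ and $K\le dq/(336s)$. Then some pair has loss at most $2sR^2$, and every such pair satisfies*

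$$\frac{\|u^\circ\|}{R\sqrt s}\le26\sqrt{\frac{Ks}{dq}} .$$

Both parts apply in particular to global minimizers. The extra condition on $A$ in (b) holds for the random Fourier operators above.

For example, fix $d$ and the acceleration, and let $x$ have $s=o(q/\log^6q)$ pixels at height $R$ above the background. Throughout the range $d\ll K\ll dq/s$, uniform noise recovers $x$ with vanishing error relative to $\|x^\circ\|$, whereas Gaussian noise returns an asymptotically blank image. The proof is in Appendix D.

### C. Other Noise Distributions

The uniform law belongs to a family in which the edge of the density sets the exponent of the penalty.

**Theorem 4.** *Let $1/2<r<2$, and let the noise density on $(0,m)$ be proportional to $\min(t,m-t)^{1-r}$. There are $c_r,C_r>0$ such that, whenever $\operatorname{osc}(z)\le c_rm$, the infimum $V_r(z)$ of $V$ over pointwise networks with $u=z$ satisfies*

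$$c_r\,m^{2-r}\min_\mu\sum_i|z_i-\mu|^r\le V_r(z)\le C_r\,m^{2-r}\min_\mu\sum_i|z_i-\mu|^r .$$

Uniform noise is the case $r=1$. Densities in this family that vanish at their edges give the nonconvex sparsity exponents $r<1$. The proof is in Appendix E.

## IV. Discussion of Results

Corollary 1 of [2] shows that a fixed circulant kernel leaves every unsampled frequency unrecovered. The networks in Theorem 2 commute with translations and contain no spatial filter, yet they recover all missing frequencies. They obtain their prior from the sampling variance in (2).

Theorem 2 uses only (1) and the normalization of the columns. It therefore also applies to images that are sparse in a dictionary $\Psi$, provided that $A\Psi$ has these properties and the input and its noise are placed in the coefficient domain.

The results have several limits. We treat real images and hold $m$ fixed. Our noise is larger than the choice $m=\frac12\max_i|z_i|$ in [2], and our unoptimized constants make the bounds uninformative at $K=4$. Theorem 2 assumes monotonicity and exact optimization of the network. Corollary 1 gives no running time and does not analyze Adam.

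Theorem 3 compares the two laws at equal and large variance, so it leaves room for Gaussian noise to succeed at a smaller variance. It also does not give a useful bound for a U-Net whose receptive field covers the image. Our results are thus compatible with the similar performance of the two laws reported in [2]. We have not performed numerical experiments.

## V. Conclusions

We identified the regularizer created by averaging over finitely many uniform perturbations in self-guided DIP. For monotone pointwise networks, it gives compressed sensing guarantees at every stationary input. Approximate recovery persists for convolutional networks with a fixed receptive field, while Gaussian noise of the same variance fails over a wide range of $K$. It remains open whether a suitable architecture and noise law induce total variation in the same way.

## Appendix A: Proof of Theorem 1

Write $t_j=z_j-z_{j+1}$ and $a_j=u_j-u_{j+1}$ for the *gaps* of $z$ and $u$. Let $\mathbf 1_j$ be the indicator of the first $j$ pixels, so that $\|\mathbf 1_j^\circ\|^2=w_j$.

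**The variance formula.** Subtracting a constant from $g$, we may assume that $u=u^\circ$. Let $\tau$ be uniform on $[z_q,z_q+m)$. Then $z_i+\eta_i$ has the same law as $\tau+m\,1\{\tau<z_i\}$. Since $u$ and $V$ depend only on the marginal laws of the pixels, we may use one $\tau$ for all of them.

Set $b(\tau)=(g(\tau+m)-g(\tau))/m$. The output vector is $g(\tau)\mathbf 1+mb(\tau)\mathbf 1_j$ for $\tau\in[z_{j+1},z_j)$, and it is $g(\tau)\mathbf 1$ for $\tau\ge z_1$. Taking expectations gives $a_j=\int_{z_{j+1}}^{z_j}b$. Discarding the component of the output along $\mathbf 1$ and applying Cauchy–Schwarz gives

$$V+\|u\|^2\ge m\sum_jw_j\int_{z_{j+1}}^{z_j}b^2\ge m\sum_jw_j\frac{a_j^2}{t_j}.$$

When the right side is finite, equality is attained by taking $g=0$ on $[z_1,z_q+m)$ and

$$g(\tau)=-\frac{ma_j}{t_j}\,\frac jq,\qquad g(\tau+m)=\frac{ma_j}{t_j}\Big(1-\frac jq\Big)\qquad\text{for }\tau\in[z_{j+1},z_j).$$

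The mean output has average zero and gaps $a_j$, so it equals $u$. Extend $g$ to $\mathbb R$ by requiring $g(\tau+m)=g(\tau)$ for $\tau\notin[z_q,z_1)$. The mean response has derivative $b$ almost everywhere, and $b\ge0$ if $u$ is sorted. This proves (a).

**An identity.** Given any numbers $b_1,\dots,b_{q-1}$, define

$$Q_j=w_jb_j^2,\qquad \Xi_j=w_j(2b_j-b_j^2),\qquad \zeta_i=Q_i-Q_{i-1},\qquad\xi_i=\Xi_i-\Xi_{i-1},$$

with $Q$ and $\Xi$ equal to zero at indices $0$ and $q$. Let $u',z'$ be sorted, with gaps $a'_j,t'_j$. Expanding the squares and summing by parts shows that

$$H(u',z')=\lambda\langle\xi,u'\rangle-\frac{\lambda^2\|\zeta\|^2}{4\alpha}+\alpha\Big\|z'-u'-\frac{\lambda\zeta}{2\alpha}\Big\|^2+\lambda\sum_jw_j\frac{(a_j'-b_jt_j')^2}{t_j'}.\tag{8}$$

For $b_j\equiv1$, we have $\langle\xi,u'\rangle=G(u')$ and $\|\zeta\|^2=(q^2-1)/(3q)$. This gives the lower bound in (b). The upper bound follows from $H(u,u)=\lambda G(u)$.

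**The optimal input.** Fix a sorted $u$. The function $H(u,\cdot)$ is lower semicontinuous and strongly convex, so it has a unique sorted minimizer $z=z(u)$. Set

$$Q_j=\frac{2\alpha}{\lambda}\sum_{i\le j}(z_i-u_i).$$

Varying $z$ along $\mathbf 1$ gives $Q_q=0$. Varying it along $\mathbf 1_j$ gives $Q_j=w_ja_j^2/t_j^2$ if $t_j>0$, and $Q_j\ge0$ if $t_j=0$. In the latter case $a_j=0$, because $H$ is finite. Thus $b_j=\sqrt{Q_j/w_j}$ satisfies $a_j=b_jt_j$ in both cases. We use these $b_j$ from now on.

Write $DQ_j=2Q_j-Q_{j-1}-Q_{j+1}$. Then

$$DQ_j=\frac{2\alpha}{\lambda}(1-b_j)t_j,\qquad Dw_j=\frac2q.\tag{9}$$

Suppose that $B=\max_jb_j$ is positive and attained at $j$. We have $Q\le B^2w$ with equality at $j$, so $DQ_j\ge2B^2/q>0$. By (9), this forces $B<1$. Hence all $b_j$ lie in $[0,1)$, and $Q$ is concave by (9).

Since $Q$ is concave and $0\le Q\le w$, its increments lie in $[-1,1]$. As $z-u=\lambda\zeta/(2\alpha)$, we obtain

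$$\operatorname{osc}(z(u))\le\operatorname{osc}(u)+\lambda/\alpha.\tag{10}$$

For a monotone network, one permutation sorts both input and mean output. Therefore (a) and (10) prove (c).

We also record a fact for later use. If $u$ is nonconstant, then $Q\not\equiv0$, so concavity gives $b_j>0$ for every $j$. If $u$ is constant, then $z(u)=u$ and $\xi=0$. In both cases, $u$ and $z(u)$ have the same ties.

**Convexity.** We have $\Xi_j=2\sqrt{w_jQ_j}-Q_j$. On the region $0\le Q\le w$, the function $2\sqrt{wQ}-Q$ is jointly concave and nondecreasing in each argument. Both sequences $w$ and $Q$ are concave, so $\Xi$ is concave. Together with $0\le\Xi\le w$, this gives

$$\xi\text{ is sorted},\qquad\|\xi\|_\infty\le1,\qquad\langle\xi,\mathbf 1\rangle=0.\tag{11}$$

The last two terms of (8) are nonnegative and vanish at $(u,z(u))$. Hence

$$\Omega(u')\ge\Omega(u)+\lambda\langle\xi,u'-u\rangle$$

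for sorted $u'$. The inequality extends to all $u'$, since sorting preserves $\Omega(u')$ and cannot decrease $\langle\xi,u'\rangle$. By symmetry, $\Omega$ has a supporting affine function at every point, so it is convex. ∎

## Appendix B: Proof of Theorem 2

By Theorem 1(a), we may work with pairs $(u,z)$ that are sorted by a common permutation and satisfy $\operatorname{osc}(u)\le R$ and $\operatorname{osc}(z)\le m$. We call these pairs admissible too. After sorting, their least loss is

$$J(u,z)=\|Au-y\|^2-\nu\|u^\circ\|^2+H(u,z).$$

Where it is finite, $V_{\min}(\cdot,z)$ is a nonnegative quadratic form on a subspace. Thus $J(\cdot,z)$ is strongly convex on a nonempty closed convex set, and $\hat x(z)$ exists and is unique.

**Step 1: The first-order inequality.** Let $z$ be stationary, let $u=\hat x(z)$, and sort both. Convexity of $H(u,\cdot)$ gives

$$\Phi\big((1-\epsilon)z+\epsilon z(u)\big)\le\Phi(z)-\epsilon\big(H(u,z)-\Omega(u)\big),\qquad 0\le\epsilon\le1.$$

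These inputs are admissible by (10). Stationarity therefore forces $z=z(u)$, and so $\operatorname{osc}(z)\le R+\lambda/\alpha\le3m/8$.

Since $u$ and $z$ have the same ties, we can relabel pixels within ties so that $u_\epsilon=u+\epsilon(x-u)$ is sorted for small $\epsilon\ge0$. Let $\dot a_j$ be the gaps of $x-u$.

If $u$ is nonconstant, choose $\dot z$ with gaps $\dot a_j/b_j$. The pair $(u_\epsilon,z+\epsilon\dot z)$ is admissible for small $\epsilon$, and the last term of (8) vanishes there. Thus

$$H(u_\epsilon,z+\epsilon\dot z)=H(u,z)+\epsilon\lambda\langle\xi,x-u\rangle+O(\epsilon^2).$$

Since $J(u_\epsilon,z+\epsilon\dot z)\ge\Phi(z+\epsilon\dot z)\ge J(u,z)-o(\epsilon)$, we obtain

$$2\operatorname{Re}\langle Au-y,A(x-u)\rangle+\langle\lambda\xi-2\nu u^\circ,x-u\rangle\ge0.$$

If $u$ is constant, use gaps $\dot a_j/b$ for a fixed $b>0$. Then $H=\epsilon\lambda bG(x)+O(\epsilon^2)$ along the path. Letting $\epsilon\downarrow0$ and then $b\downarrow0$ gives the same inequality with $\xi=0$.

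Set $h=u-x$. Using $2\|n\|\|Ah\|\le\|n\|^2+\|Ah\|^2$, we conclude that

$$\|Ah\|^2+\lambda\langle\xi,h\rangle-2\nu\langle u^\circ,h\rangle\le\|n\|^2.\tag{12}$$

**Step 2: Splitting the error.** Take $c_1=(1024C_0)^{-2}$, so that in particular $8s\le k\le q$. Let $\tilde u$ be $u$ clipped to $[u_{q-2s},u_{2s+1}]$, and let $\mu=u_{\lceil q/2\rceil}$. Define

$$\phi=\tilde u-\mu\mathbf 1,\qquad v=(u-\mu\mathbf 1)-(x-c\mathbf 1),\qquad\psi=v-\phi,\qquad N=\max\{\|v\|,\|h\|\}.$$

Then $h-v$ is constant. Also $\psi=(u-\tilde u)-(x-c\mathbf 1)$ has at most $5s$ nonzero entries, so $\sigma_k(v)\le\|\phi\|_1$.

At least $s$ of the first $2s+1$ pixels have $x_i=c$, and these satisfy $v_i\ge\max_l\phi_l\ge0$. The same argument applies to the last $2s+1$ pixels. Hence $\sqrt s\|\phi\|_\infty\le N$, and

$$\|\psi\|_1\le\sqrt{5s}\,N+5s\|\phi\|_\infty\le8\sqrt s\,N .$$

The gaps of $\phi$ equal $a_j$ for $j\in I=\{2s+1,\dots,q-2s-1\}$ and vanish elsewhere. Therefore

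$$T:=\langle\xi,\phi\rangle=\sum_{j\in I}\Xi_ja_j\ge\sum_{j\in I}w_jb_ja_j\ge0.\tag{13}$$

By (11), $\langle\xi,h\rangle=\langle\xi,v\rangle\ge T-8\sqrt sN$. By $a_j=b_jt_j$ and Cauchy–Schwarz,

$$\|\phi^\circ\|^2\le\Big(\sum_{j\in I}a_j\sqrt{w_j}\Big)^2\le\Big(\sum_{j\in I}t_j\Big)\Big(\sum_{j\in I}w_jb_ja_j\Big)\le\frac38mT .$$

Since $\|\phi^\circ\|_\infty\le R$ and $\|u-\tilde u\|\le2R\sqrt s$, it follows that

$$\langle u^\circ,h\rangle=\|\phi^\circ\|^2+\langle\phi^\circ,\psi\rangle+\langle(u-\tilde u)^\circ,v\rangle\le\frac38mT+10R\sqrt sN .$$

Substituting into (12) and using $R\le3m/8$ gives

$$\|Ah\|^2+\frac{\lambda T}{4}\le\|n\|^2+16\lambda\sqrt s\,N.\tag{14}$$

**Step 3: Gaps with small slope.** By (13), $T$ controls the gaps where $b_j$ is not small. To treat the others, fix $0<\beta\le1/2$ and let $\tilde Q=\min(Q,\beta^2w)$, which is concave.

If $b_j\le\beta$, then $\tilde Q_j=Q_j$, and so $DQ_j\le D\tilde Q_j$. By (9), $a_j=b_jt_j\le(\beta\lambda/\alpha)D\tilde Q_j$ for these $j$. Since $D\tilde Q\ge0$ everywhere, summation by parts yields

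$$\sum_{j:\,b_j\le\beta}w_ja_j\le\frac{\beta\lambda}{\alpha}\sum_jw_jD\tilde Q_j=\frac{2\beta\lambda}{\alpha q}\sum_j\tilde Q_j\le\frac{\beta^3\lambda q}{3\alpha},$$

where we used $\sum_jw_j\le q^2/6$. Zero is a median of $\phi$, so (3) and (13) give

$$\|\phi\|_1\le2\sum_{j\in I}w_ja_j\le\frac{2T}{\beta}+\frac{\beta^3\lambda q}{\alpha}.\tag{15}$$

**Step 4: Conclusion.** Combining (1), (14) and (15), we obtain

$$N\le C_0\left[\|n\|+4\big(\lambda\sqrt sN\big)^{1/2}+\frac{8\|n\|^2}{\lambda\beta\sqrt k}+\frac{128\sqrt s}{\beta\sqrt k}N+\frac{\beta^3\lambda q}{\alpha\sqrt k}\right].$$

Choose $\beta=512C_0\sqrt{s/k}\le1/2$. The fourth term then contributes $N/4$, and the second contributes at most $N/4+16C_0^2\lambda\sqrt s$. Moving $N/2$ to the left and using $\|n\|\le\lambda\sqrt s+\|n\|^2/(\lambda\sqrt s)$ proves (7). ∎

## Appendix C: Proof of Corollary 1

The admissible pairs $(u,z)$ form a finite union of closed sets, one for each ordering, and $J$ is lower semicontinuous on each. Moreover, $J\ge\|Au-y\|^2+\alpha\|u-z\|^2$, $\operatorname{osc}(u)\le R$, and $A\mathbf 1\ne0$ by (1). The sublevel sets of $J$ are therefore compact. Hence every step exists and the iterates are bounded.

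Each step decreases $\Phi\ge0$ by at least $\|z^{\ell+1}-z^\ell\|^2/(2\delta)$, so the step lengths tend to zero. Let $(u,z)$ be a limit point of $(\hat x(z^{\ell+1}),z^{\ell+1})$. Passing to the limit in the definition of a step gives

$$J(u,z)\le\Phi(z')+\frac{\|z'-z\|^2}{2\delta}\qquad\text{whenever }\operatorname{osc}(z')\le m.$$

Taking $z'=z$ shows that $u=\hat x(z)$. The same inequality then shows that $z$ is stationary, so Theorem 2 applies to every limit point. ∎

## Appendix D: Proof of Theorem 3

Let $P_i=z_{i+\mathcal N}$ be the input patch at pixel $i$, and let $V_i$ be the output variance there. By (2), any pair with loss at most $\Lambda$ satisfies

$$\|A(u-x)\|^2\le\Lambda,\qquad\|u-z\|^2\le\Lambda,\qquad V\le K\Lambda.\tag{16}$$

**Uniform noise.** Take $z=x$ and the pointwise network attaining (6). Its loss is at most $2mG(x)/K\le\Lambda:=4dsR^2/K$.

Now consider any pair with loss at most $\Lambda$. The noisy patch at $i$ is uniform on the cube $\mathcal C_i=P_i+[0,m]^d$. The sets $\mathcal C_i\setminus\mathcal C_j$ and $\mathcal C_j\setminus\mathcal C_i$ have the same relative volume

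$$\pi_{ij}\le\|P_i-P_j\|_1/m\le1/2.$$

The contribution of $\mathcal C_i\cap\mathcal C_j$ cancels in $u_i-u_j$. Writing $\mathbb E_i$ for the average over $\mathcal C_i$, we get

$$(1-\pi_{ij})(u_i-u_j)=\mathbb E_i\big[(g-u_i)1_{\mathcal C_i\setminus\mathcal C_j}\big]-\mathbb E_j\big[(g-u_j)1_{\mathcal C_j\setminus\mathcal C_i}\big].$$

Cauchy–Schwarz gives $|u_i-u_j|\le\sqrt{8\pi_{ij}(V_i+V_j)}$. By periodicity, $q^{-1}\sum_{i<j}\pi_{ij}\le dG(z)/m$. Summing over pairs, applying Cauchy–Schwarz again and using (16), we find

$$G(u)^2\le\frac{8dV}{m}G(z)\le16dsR\,\big(G(u)+\sqrt{q\Lambda}\big).$$

Thus $G(u)\le16dsR+4(dsR\sqrt{q\Lambda})^{1/2}$.

Let $\mu$ be a median of $u$, and set $v=(u-\mu\mathbf 1)-(x-c\mathbf 1)$. Then $\sigma_k(v)\le2G(u)$ by (3). Condition (1), the arithmetic–geometric mean inequality and $k\le q$ give

$$\|u-x\|\le C_0\Big(\sqrt\Lambda+\frac{2G(u)}{\sqrt k}\Big)\le C_0\Big(5\sqrt\Lambda+\frac{36\,dsR\sqrt q}{k}\Big).$$

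This is (a).

**Gaussian noise.** The pair $g\equiv c$, $z=c\mathbf 1$ has loss at most $\Lambda:=2sR^2$. Consider any pair with loss at most $\Lambda$. The noise variance is $\omega^2=d^2R^2/3$, so $\|P_i-P_j\|^2/\omega^2\le3$.

Applying Cauchy–Schwarz to the Gaussian likelihood ratio, as in the Chapman–Robbins inequality [15], gives

$$(u_i-u_j)^2\le V_j\big(e^{\|P_i-P_j\|^2/\omega^2}-1\big)\le7V_j\|P_i-P_j\|^2/\omega^2 .$$

Let $Y_j=\sum_i\|P_i-P_j\|^2$. Summing over $i$ shows that $\|u^\circ\|\le\sqrt{7V_jY_j}/\omega$ for every $j$. The averages of $V_j$ and $Y_j$ are $V/q$ and $2d\|z^\circ\|^2$. Averaging over $j$ and using Cauchy–Schwarz and (16), we obtain

$$\|u^\circ\|\le\theta\|z^\circ\|\le\theta\big(\|u^\circ\|+\sqrt\Lambda\big),\qquad\theta^2=\frac{14dK\Lambda}{q\omega^2}=\frac{84Ks}{dq}\le\frac14 .$$

Hence $\|u^\circ\|\le2\theta\sqrt\Lambda$, which implies (b). ∎

## Appendix E: Proof of Theorem 4

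By scaling, assume $m=1$, and write the density as $\rho(t)=\kappa\min(t,1-t)^{1-r}$. Constants below depend only on $r$.

**Upper bound.** Choose a minimizing $\mu$, which lies between $\min_iz_i$ and $\max_iz_i$. Let $g=\mu$ on $[\mu,\mu+1]$, and for $t>0$ set

$$g(\mu+1+t)=\mu+\gamma t^{r-1},\qquad g(\mu-t)=\mu-\gamma t^{r-1}.$$

If $\Delta=z_i-\mu\in(0,1/2]$, the first two moments of $g(z_i+\eta_i)-\mu$ are

$$\gamma\kappa\int_0^\Delta t^{r-1}(\Delta-t)^{1-r}dt=\gamma\kappa\,\mathrm B(r,2-r)\,\Delta\qquad\text{and}\qquad\gamma^2\kappa\,\mathrm B(2r-1,2-r)\,\Delta^r,$$

where $\mathrm B$ is the beta function. Negative $\Delta$ is symmetric. Choosing $\gamma=1/(\kappa\mathrm B(r,2-r))$ gives $u=z$ and the upper bound.

**Lower bound.** Let $\Delta=|z_i-z_j|>0$, $\rho_i=\rho(\cdot-z_i)$, and $\mathsf h^2=\int(\sqrt{\rho_i}-\sqrt{\rho_j})^2$. We use a standard Hellinger estimate for nonregular location families [16].

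Points within $2\Delta$ of an endpoint of either support contribute $O(\Delta^{2-r})$ to $\mathsf h^2$. At distance $t$ from the endpoints, the derivative of $\sqrt\rho$ is $O(t^{-(1+r)/2})$. The remaining points therefore contribute $O(\Delta^2\int_\Delta^1t^{-1-r}dt)$. Thus $\mathsf h^2\le C\Delta^{2-r}$, which is at most $1/2$ if $c_r$ is small.

For a network with $u=z$, Cauchy–Schwarz gives

$$\Delta^2=\Big(\int\big(g-\tfrac{z_i+z_j}{2}\big)(\rho_i-\rho_j)\Big)^2\le\mathsf h^2\big(2V_i+2V_j+\Delta^2\big).$$

Hence $V_i+V_j\ge\Delta^r/(4C)$. Summing over pairs,

$$V\ge\frac1{4Cq}\sum_{i<j}|z_i-z_j|^r\ge\frac1{8C}\min_\mu\sum_i|z_i-\mu|^r .$$

This proves the theorem. ∎

## Appendix F: Proof of Condition (1) for Fourier Sampling

A matrix has the restricted isometry property $\mathrm{RIP}(2k,\epsilon)$ if it preserves the squared norm of every vector with at most $2k$ nonzero entries up to a factor $1\pm\epsilon$. We use two published results.

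- For fixed $\epsilon$, a rescaled sample of $O(k\log^2k\log q)$ independent uniformly chosen rows of the unitary Fourier matrix has $\mathrm{RIP}(2k,\epsilon)$ with high probability [17, Theorem 1.1].
- Suppose that a real matrix $B$ has $\mathrm{RIP}(2k,1/3)$ and that $\|Bv-y'\|\le e$. Then any $v^*$ of least $\ell_1$ norm with $\|Bv^*-y'\|\le e$ satisfies $\|v^*-v\|\le C(e+\sigma_k(v)/\sqrt k)$, with $C$ absolute [18].

Let $A$ consist of the zero-frequency row and $p-1$ such random rows, scaled by $\sqrt{q/p}$, where $k\log q\le p\le q$. Let $A'$ be $A$ with all zero-frequency rows removed. The expected number of removed rows is at most two. Each contributes at most $(2k/p)\|v\|^2$ to $\|Av\|^2$ when $v$ has at most $2k$ nonzero entries. By Markov's inequality, both $A$ and $A'$ have $\mathrm{RIP}(2k,1/3)$ with probability tending to one as $q\to\infty$.

Apply the second result to the stacked real and imaginary parts of $A'$, with $y'=0$ and $e=\|A'v\|$. Here $v^*=0$, so

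$$\|v\|\le C\big(\|A'v\|+\sigma_k(v)/\sqrt k\big).$$

If $h-v$ is constant, then $\|A'v\|=\|A'h\|\le\|Ah\|$. The zero-frequency row also gives $\|h-h^\circ\|\le\|Ah\|$. Since $h^\circ=v^\circ$, we have $\|h\|\le\|v\|+\|Ah\|$, and (1) follows. ∎
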